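# DISTANCES FROM THE DENSITY OF A SUM OF TWO SQUARES: WHEN THE PARAMETRIC RATE RETURNS

Claude

*Autonomous unpublished manuscript*

Consider independent and identically distributed observations whose absolute value has a density with total variation at most a known constant. The local U-statistic estimator of the density $p$ of a sum of two squared observations is known to miss the parametric rate by a factor $\sqrt{\log n}$. We determine how much of this loss is avoidable, in every rearrangement-invariant norm $N$ on a compact subinterval of $(0,\infty)$. Our lower bounds hold near any distribution that satisfies the positivity conditions responsible for the loss.

For estimating $p$, the local U-statistic has the minimax rate in every such norm, and this rate is never parametric. For estimating the distance $N(p-q)$ to a given bounded function $q$, we attain the rate $N(\ell_n)/\sqrt n$, where $\ell_n(u)=\min\{\log(e/u),\log n\}$. A matching lower bound holds when $q$ is the density of the sum under a distribution as above. Hence the parametric rate is attainable for all $q$ exactly when the logarithm has finite norm. This includes every $L_r$-distance with $r<\infty$. For sums of two powers with exponent greater than two, the parametric rate fails even for the $L_1$-distance.

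*AMS subject classifications:* Primary 62G07; secondary 62C20, 62G20.

*Keywords and phrases:* local U-statistic, minimax lower bound, non-smooth functional, rearrangement-invariant norm.

## 1. Introduction

Let $X_1,\dots,X_n$ be independent and identically distributed. Write $h$ for the density of $|X_1|$ and $g(y)=h(\sqrt y)/(2\sqrt y)$ for that of $Y_i=X_i^2$. The sum $Y_1+Y_2$ has density $p=g*g$. Following Frees (1994), it can be estimated by

$$\hat p_b(z)=\frac{2}{n(n-1)}\sum_{i<j}k_b(z-Y_i-Y_j),\qquad k_b(x)=k(x/b)/b .$$

Under conditions that include square-integrability of the density of the summands, estimators of this type have the parametric rate in various norms; see Schick and Wefelmeyer (2007) and Giné and Mason (2007). By the triangle inequality, the distance between the estimated density and a given function then also has that rate.

Squares violate the integrability condition. Schick and Wefelmeyer (2009a) show that for $h$ of bounded variation and $b\sim\sqrt{\log n}/n$, the estimator $\hat p_b(z)$ has the exact rate $\sqrt{\log n/n}$ if $h(0+)$ and $g(z-)$ are positive. They rule out a functional central limit theorem, and they announce that the pointwise rate is optimal.

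We ask how much of the classical theory in norms can be recovered by other estimators. Fix a compact interval $I\subset(0,\infty)$, a rearrangement-invariant norm $N$ on it, and a bound on the total variation of $h$. Put

$$\ell_n(u)=\min\{\log(e/u),\log n\},\qquad 0<u\le1 .$$

Suppose that some density $h_0$, with variation strictly below the bound, satisfies the two positivity conditions at an interior point of $I$. Let $p_0$ be the corresponding density of the sum. We show that the minimax risk has the order

$$\sqrt{\frac{\log n}{n}}\,N\big(\sqrt{\ell_n}\big)\quad\text{for estimating }p,\qquad\qquad \frac{N(\ell_n)}{\sqrt n}\quad\text{for estimating }N(p-p_0).$$

The constants do not depend on $N$. The first rate is attained by $\hat p_b$ (Theorem 1). For the second, the lower bound is Theorem 2 and the upper bound is Theorem 3. The upper bound allows any bounded function $q$ in place of $p_0$, and one estimator serves all norms.

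**Example 1.** Let $N$ be the $L_r$-norm, and put $r_n=\min\{r,\log n\}$. We have $\ell_n\ge r_n$ on $(0,e^{-r})$ and $\|\ell_n\|_r\le2r_n$. Uniformly in $1\le r\le\infty$, the rates are therefore

$$\sqrt{r_n\log n/n}\quad\text{for the density},\qquad\qquad r_n/\sqrt n\quad\text{for the distance}.$$

For fixed finite $r$ the logarithm disappears from the second rate. Plugging in $\hat p_b$ does not achieve this. Under $h_0$ the distance to $p_0$ is zero, but the limit theorem quoted above and Fatou's lemma give $E\|\hat p_b-p_0\|_r\ge c\sqrt{\log n/n}$.

**Example 2.** Let $N$ be the Orlicz norm of a function growing like $\exp(x^\alpha)$. The rates are

$$(\log n)^{\max\{1/2,\,1-1/\alpha\}}/\sqrt n\quad\text{for the density},\qquad (\log n)^{\max\{0,\,1-1/\alpha\}}/\sqrt n\quad\text{for the distance}.$$

The distance has the parametric rate exactly for $\alpha\le1$. For $\alpha\ge2$ it is as hard to estimate as the density.

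For bounded observations, the total variation distance on the whole line also has the parametric rate (Corollary 2). Squares are the highest powers for which this happens. For $|X_1|^\nu+|X_2|^\nu$ with $\nu>2$, the $L_1$-distance loses a power of $n$ (Theorem 4). Pointwise rates for such sums are in Schick and Wefelmeyer (2009b).

The closest earlier work on distances concerns white noise and ordinary density estimation. Lepski, Nemirovski and Spokoiny (1999) found that the $L_1$-norm of a signal of smoothness $s$ can be estimated at the rate $(n\log n)^{-s/(2s+1)}$, slightly faster than the signal itself. Cai and Low (2011) and Han, Jiao and Mukherjee (2020) obtain sharp bounds for such problems. Butucea, Mougeot and Tribouley (2007) treat the excess mass of a density. We borrow trigonometric approximation, bias removal and moment matching from these papers.

In those problems the errors at points more than a bandwidth apart are essentially independent, and the rates for the $L_1$-norm stay nonparametric. Here the errors have a logarithmic covariance and are dependent at all scales. We are not aware of earlier results on the parametric rate for non-smooth distances in this situation, or of a description of the rates in all rearrangement-invariant norms.

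Several other ideas have precedents. The second moment computation in Proposition 1 is a Poisson version of the one that defines imaginary multiplicative chaos; see Junnila, Saksman and Webb (2020). The mixture in Theorem 2 resembles the hidden paths in a tree of Arias-Castro, Candès, Helgason and Zeitouni (2008). Han, Jiao and Weissman (2018) use a single estimator for many symmetric functionals of a discrete distribution. Pointwise lower bounds of order $\sqrt{\log n/n}$ are known in Wicksell's problem, which has the same singularity; see Groeneboom and Jongbloed (1995).

Section 2 gives the precise statements, and Section 3 proves them.

## 2. Results

Fix $V>0$ and $I=[z_0,z_1]$ with $0<z_0<z_1$. Let $\mathcal H$ be the set of densities $h$ with total variation at most $V$ on $(0,\infty)$. They are bounded by $V$. We take $Y_1,\dots,Y_n$ as the data. The lower bounds also apply to estimators based on the $X_i$, because the $X_i$ may be chosen symmetric.

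Let $\lambda$ be the uniform distribution on $I$, and let $\|\cdot\|_r$ be the norm of $L_r(\lambda)$. For a function $\phi$ on a probability space, let $\phi^*$ be the decreasing rearrangement of $|\phi|$ on $(0,1)$, and put

$$\phi^{**}(u)=\frac1u\int_0^u\phi^*(s)\,ds .$$

We use the following conditions on the norm, the kernel, and the density $h_0$.

(N) *$N$ is a norm on $L_\infty(0,1)$ with $N(1)=1$, and $\phi^{**}\le\psi^{**}$ implies $N(\phi)\le N(\psi)$.*

(K) *$k$ is a Lipschitz density on the real line that vanishes outside $[0,1]$.*

(A) *$h_0$ is a density with total variation less than $V$. Moreover, $h_0(0+)>0$ and $g_0(z_*-)>0$ for some $z_*\in(z_0,z_1]$.*

Here $g_0$ and $p_0=g_0*g_0$ correspond to $h_0$. For a function $\phi$ on $I$ we put $N(\phi)=N(\phi^*)$. Then $\|\phi\|_1\le N(\phi)\le\|\phi\|_\infty$. After normalization, every rearrangement-invariant Banach function norm satisfies (N); see Bennett and Sharpley (1988, Chapter 2).

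Conditions (N) and (K) are assumed throughout. Condition (A) is needed only for lower bounds. Let $\mathcal H_n$ be the set of densities $h$ for which $h-h_0$ has total variation at most $n^{-1/5}$. For large $n$ it is contained in $\mathcal H$.

Positive constants $c,C$, and the meaning of "large $n$", may depend on $V$, $I$ and $k$. In lower bounds they may also depend on $h_0$. They never depend on $N$, $h$ or $q$. We write

$$b_0=\min\{1,z_0/2\},\qquad \Lambda(x)=\log(e+1/x),\qquad \omega_b(x)=(x+b)^{-1/2}\,\mathbf 1[x\ge0].$$

**Lemma 1.** *Let $h\in\mathcal H$.*

*(i) The density $p$ and its total variation on $(0,\infty)$ are bounded by $C$. On $[z_0/2,z_1]$ we have $|p(z)-p(z')|\le C|z-z'|^{1/2}$.*

*(ii) For $t>0$ we have $\int|g(y-t)-g(y)|\,dy\le C\sqrt t$.*

*(iii) For $0<b\le b_0$ and $z,z'\in I$ we have $g*k_b\le C\omega_b$ and*

$$\int\omega_b(z-y)\,\omega_b(z'-y)\,g(y)\,dy\le C\Lambda(|z-z'|+b).$$

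Let $\hat g_b(x)=n^{-1}\sum_i k_b(x-Y_i)$. The Hoeffding decomposition can be written as

$$\hat p_b=p*k_b+2A_b+U_b,\qquad A_b=\hat g_b*g-p*k_b, \tag{2.1}$$

with $U_b(z)$ a degenerate U-statistic.

**Lemma 2.** *For $h\in\mathcal H$, $z\in I$, $1/n\le b\le b_0$ and $4\le L\le\sqrt n$,*

$$\big(E|A_b(z)|^L\big)^{1/L}\le C\,\frac{\sqrt{L\Lambda(b)}+L}{\sqrt n},\qquad \big(E|U_b(z)|^L\big)^{1/L}\le\frac{CL}{\sqrt n}.$$

Our first theorem says that, as an estimator of the function $p$, the Frees estimator cannot be improved by more than a constant factor.

**Theorem 1.** *The following hold for large $n$.*

*(i) If $1/n\le b\le(\log n)/n$, then*

$$\sup_{h\in\mathcal H}E\,N(\hat p_b-p)\le C\sqrt{\log n/n}\;N\big(\sqrt{\ell_n}\big).$$

*(ii) Under (A), every estimator $\tilde p$ with values in $L_\infty(I)$ satisfies*

$$\sup_{h\in\mathcal H_n}E\,N(\tilde p-p)\ge c\sqrt{\log n/n}\;N\big(\sqrt{\ell_n}\big).$$

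For distances the lower bound takes a different form.

**Theorem 2.** *Under (A) and for large $n$, every real-valued estimator $T$ satisfies*

$$\sup_{h\in\mathcal H_n}E\,|T-N(p-p_0)|\ge c\,N(\ell_n)/\sqrt n .$$

To attain this bound we estimate the function $(p-q)^{**}$. The main tool is the next proposition. Its point is that no bound on the pointwise variance $\Gamma(z,z)$ is required.

**Proposition 1.** *Let $\Pi$ be a Poisson process with unknown finite intensity measure $\mu$. For known bounded measurable functions $a$ and $v$, and for $z,z'\in I$, put*

$$\theta(z)=a(z)+\int v(z,y)\,\mu(dy),\qquad \Gamma(z,z')=\int v(z,y)v(z',y)\,\mu(dy).$$

*Given $C_0>0$ and an even integer $L\ge4$, there are statistics $T(u)$, continuous in $u$, with the following property. If*

$$|\Gamma(z,z')|\le C_0\Lambda(|z-z'|),\qquad z\ne z', \tag{2.2}$$

*then*

$$|T(u)-\theta^{**}(u)|\le CL+\Delta/u,\qquad e^{-L}\le u\le1,$$

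*for a random variable $\Delta\ge0$ with $E\Delta\le C\big(\iint|\Gamma|\,d\lambda\,d\lambda\big)^{1/16}$. Here $C$ depends only on $C_0$ and $I$.*

**Theorem 3.** *Let $q$ be a bounded measurable function on $I$, and let $n\ge3$. There is an estimator $\tilde p_q$ such that, for each $h\in\mathcal H$,*

$$|N(\tilde p_q-q)-N(p-q)|\le Z\,N(\ell_n)/\sqrt n\qquad\text{for all }N\text{ satisfying (N)},$$

*where $Z$ is a random variable with $EZ\le C$.*

The estimator has to depend on $q$. Otherwise the choice $q=p$ and the $L_1$-norm would contradict Theorem 1(ii). Our construction also uses $V$. It is meant to identify the rate, and we have not tried to make its constants practical.

Theorems 2 and 3 give the following criterion.

**Corollary 1.** *Suppose that some $h_0$ satisfies (A), and fix $N$. The minimax risk for $N(p-q)$ over $\mathcal H$ is $O(n^{-1/2})$ for every bounded $q$ if and only if $\sup_nN(\ell_n)<\infty$.*

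For the $L_1$-distance we can include a neighborhood of zero.

**Corollary 2.** *Let $q$ be a bounded probability density and $B>0$. There is an estimator $T$ such that*

$$E\Big|T-\int_{\mathbb R}|p(z)-q(z)|\,dz\Big|\le C/\sqrt n$$

*for all $h\in\mathcal H$ that vanish beyond $B$. The constant depends only on $V$ and $B$.*

Finally, we show that the parametric rate does not extend to higher powers.

**Theorem 4.** *Let $\nu>2$, and redefine $Y_i=|X_i|^\nu$ and the densities $g,p,g_0,p_0$ accordingly. Suppose (A) holds, and let $\varepsilon>0$. For large $n$, every estimator $T$ satisfies*

$$\sup_{h\in\mathcal H}E\,\big|T-\|p-p_0\|_1\big|\ge c\,n^{-(1+1/\nu)/3-\varepsilon}.$$

*Here $c$ and the required size of $n$ also depend on $\nu$ and $\varepsilon$.*

Note that $(1+1/\nu)/3<1/2$ for $\nu>2$.

## 3. Proofs

We begin with some facts about rearrangements. The standard formulas

$$\phi^{**}(u)=\inf_{s\ge0}\Big\{s+\frac1u\int(|\phi|-s)_+\Big\}=\sup\Big\{\int|\phi|\rho:\ 0\le\rho\le\frac1u,\ \int\rho\le1\Big\} \tag{3.1}$$

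show that $\phi\mapsto\phi^{**}(u)$ is a norm. Hölder's inequality gives $\phi^{**}(u)\le u^{-1/L}\|\phi\|_L$.

Let $\psi$ be $\ell_n$ or $\sqrt{\ell_n}$. Then $\psi\le\psi^{**}\le2\psi$. Since $u\phi^{**}(u)$ is nondecreasing, (N) yields

$$\phi^{**}\le a\psi\ \text{ on }(0,1]\quad\Longrightarrow\quad N(\phi)\le aN(\psi), \tag{3.2}$$

$$\phi^{**}\ge a\psi\ \text{ on }(0,u_0]\quad\Longrightarrow\quad N(\phi)\ge au_0N(\psi)/2 . \tag{3.3}$$

Call $L$ *dyadic* if $L\in\{4,8,16,\dots\}$. Suppose that, for finitely many dyadic $L$, we have random functions $\xi_L$ on $I$ with $\sup_zE|\xi_L(z)|^L\le1$. Put $R=\max_L\|\xi_L\|_L$. The inequality $x\le2+2^{1-L}x^L$ gives

$$ER\le3,\qquad \xi_L^{**}(u)\le eR\quad\text{for }u\ge e^{-L}. \tag{3.4}$$

**Proof of Lemma 1.** (i) We have

$$p(z)=\int_0^1\frac{h(\sqrt{zs})\,h(\sqrt{z(1-s)})}{4\sqrt{s(1-s)}}\,ds . \tag{3.5}$$

As a function of $z$, the numerator is bounded by $V^2$ and has variation at most $2V^2$. This gives the first two bounds. The last display in the proof of Lemma 1 of Schick and Wefelmeyer (2009a) gives $|p(z')-p(z)|\le4V^2\sqrt{(z'-z)/z}$ for $0<z<z'$.

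(ii) The integral over $(0,2t)$ is at most $2V\sqrt{2t}$. The rest is at most $t$ times the variation of $g$ on $[t,\infty)$, and this variation is at most $V/\sqrt t$.

(iii) The first bound follows from $g(y)\le V/(2\sqrt y)$ by treating arguments below and above $2b$ separately. For $d\ge0$, splitting the integral at $d+b$ shows that

$$\int_0^{z_1}\omega_b(x)\,\omega_b(x+d)\,dx\le C\Lambda(d+b). \tag{3.6}$$

For $y\le z_0/2$, both factors $\omega_b$ in (iii) are bounded by $C$. For $y>z_0/2$, the density $g$ is bounded by $C$, and (3.6) applies. □

**Proof of Lemma 2.** We use two moment inequalities from Giné, Latała and Zinn (2000). By their inequality (3.1), independent centered variables $\xi_i$ bounded by $B$ satisfy

$$\Big(E\Big|\sum_i\xi_i\Big|^L\Big)^{1/L}\le C\Big(\Big(L\sum_iE\xi_i^2\Big)^{1/2}+LB\Big).$$

The statistic $A_b(z)$ is the centered average of the variables $g*k_b(z-Y_i)$. By Lemma 1(iii), these are bounded by $Cb^{-1/2}$ and have second moment at most $C\Lambda(b)$. The first assertion follows.

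Their Proposition 2.4, combined with decoupling as in their Section 2.5, states that a bounded symmetric degenerate kernel $H$ satisfies

$$\Big(E\Big|\sum_{i\ne j}H(Y_i,Y_j)\Big|^L\Big)^{1/L}\le C\Big(Ln(EH^2)^{1/2}+L^{3/2}\big(n\sup_yEH^2(y,Y_1)\big)^{1/2}+L^2\sup|H|\Big).$$

For the kernel of $U_b(z)$, Lemma 1 gives $EH^2\le C/b$, $\sup_yEH^2(y,Y_1)\le Cb^{-3/2}$ and $\sup|H|\le C/b$. Since $b\ge1/n$ and $L\le\sqrt n$,

$$\big(E|U_b(z)|^L\big)^{1/L}\le C\big(Ln^{-1/2}+L^{3/2}n^{-3/4}+L^2n^{-1}\big)\le CLn^{-1/2}.\qquad\square$$

**Proof of Theorem 1.** (i) By Lemmas 1 and 2, we may apply (3.4) to $\xi_L=(\hat p_b-p)/(C\sqrt{L\log n/n})$ for dyadic $L\le6\log n$. If $u\ge n^{-3}$, the smallest dyadic $L\ge\log(1/u)$ is at most $6\ell_n(u)$. Hence

$$(\hat p_b-p)^{**}(u)\le C(R+1)\sqrt{\ell_n(u)\log n/n},\qquad u\ge n^{-3}.$$

The function $\hat p_b$ has Lipschitz constant at most $Cn^2$. Thus $\hat p_b-p$ oscillates by at most $C/n$ on intervals of $\lambda$-measure $n^{-3}$, and

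$$\|\hat p_b-p\|_\infty\le(\hat p_b-p)^{**}(n^{-3})+C/n .$$

The previous bound therefore extends to all $u$. Now apply (3.2).

(ii) We perturb $g_0$ on about $\log n$ scales and compare two draws from the posterior distribution.

Take a short open interval $J\subset I$ with right endpoint $z_*$. Let $\mu$ be the probability measure on $J$ with density proportional to $g_0$. By (A), we can choose $J$ such that $g_0\ge c$ on $J$ and, for some $c_1>0$,

$$c_1\le g_0(z-y)\,\mu([y,z])^{1/2}\le2c_1,\qquad y<z\text{ in }J. \tag{3.7}$$

Put $G=\lfloor(\log_2n)/8\rfloor$. For $0\le j<G$, divide $J$ into $2^j$ intervals $Q$ of equal $\mu$-measure, which we call generation $j$. Split each $Q$ into two halves of equal $\mu$-measure. Let $H_Q$ be $1$ on the left half, $-1$ on the right half, and $0$ elsewhere. For signs $\sigma=(\sigma_Q)$ and a small constant $\varepsilon>0$, define

$$g_\sigma=g_0\prod_Q\big(1+\varepsilon2^{j/2}n^{-1/2}\sigma_QH_Q\big),\qquad v_Q=\varepsilon2^{j/2}\,g_0*(g_0H_Q),$$

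where $j$ is the generation of $Q$. Integrating out the generations, starting with the finest, shows that $g_\sigma$ is a density.

The product is a step function with $2^G$ steps in $J$, and it differs from $1$ by $O(n^{-7/16})$. Hence $h_\sigma(x)=2xg_\sigma(x^2)$ differs from $h_0$ by $O(n^{-5/16})$ in total variation, and so lies in $\mathcal H_n$. Expanding the product gives, uniformly in $\sigma$ and in the argument,

$$p_\sigma=p_0+2n^{-1/2}\sum_Q\sigma_Qv_Q+O(n^{-7/8}). \tag{3.8}$$

We need two properties of $v_Q$:

$$\int v_QH_Q\,d\mu\ge c2^{-j},\qquad \int v_Q^2\,d\mu\le C2^{-j}. \tag{3.9}$$

For the first, the integral of $\mu([y,z])^{-1/2}$ with respect to $\mu\otimes\mu$ over pairs $y<z$ in $Q$ equals $\frac43 2^{-3j/2}$. Pairs in the same half contribute the fraction $2^{-1/2}$ of it. The claim follows from (3.7), because $2^{-1/2}-2(1-2^{-1/2})>0$. For the second, $Q$ has length at most $C2^{-j}$, so $|v_Q|\le C$. Also $\int g_0H_Q\,dy=0$, so Lemma 1(ii) gives $\int|v_Q|\,dz\le C2^{-j}$.

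Now let $\sigma$ be uniformly distributed, and draw the data from $g_\sigma$. Let $\sigma'$ be a further draw from the posterior distribution. It has the same joint law with the data as $\sigma$. Therefore

$$2\sup_{h\in\mathcal H_n}E\,N(\tilde p-p)\ge E\,N(p_\sigma-p_{\sigma'})\ge4n^{-1/2}E\,N(F)-Cn^{-7/8}, \tag{3.10}$$

where $F=\sum_Qd_Qv_Q$ and $d_Q=(\sigma_Q-\sigma_Q')/2$.

The likelihood factorizes over $Q$. Given the data, the $d_Q$ are thus independent and symmetric. Two densities $g_\sigma$ that differ in one sign have $\chi^2$-divergence at most $C\varepsilon^2/n$. Fix $\varepsilon$ so small that the corresponding laws of the data have total variation distance at most $1/2$. Every guess of $\sigma_Q$ from the data is then wrong with probability at least $1/4$. In particular, $Ed_Q^2\ge1/4$.

For $0<a\le1$, put $\rho=\prod_Q(1+ad_QH_Q)$. Then $\rho\ge0$ and $\int\rho\,d\mu=1$. Conditional independence and (3.9) give

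$$E\int F\rho\,d\mu=a\sum_QEd_Q^2\int v_QH_Q\,d\mu\ge caG,$$

$$E\int F^2\,d\mu\le CG,\qquad E\int\rho^4\,d\mu\le e^{7a^2G}.$$

On the set where $\rho\le1/u$ we use (3.1) and $d\mu/d\lambda\le C$. On its complement we use $\rho\le u\rho^2$ and the Cauchy–Schwarz inequality. This yields

$$caG\le C\,EF^{**}(u)+Cu\sqrt G\,e^{7a^2G/2}.$$

Choose $a$ by $a^2G=\min\{\log(1/u)/7,\,G\}$. The last term is then at most $C\sqrt{uG}$, while $aG\ge\sqrt G$ for $u\le e^{-7}$. Hence, for a small constant $u_0$,

$$EF^{**}(u)\ge caG\ge c\sqrt{\ell_n(u)\log n},\qquad u\le u_0 .$$

We have $(EF^*)^{**}=EF^{**}$. Since $F$ has finitely many possible values, the triangle inequality gives $EN(F)\ge N(EF^*)$. The result follows from (3.3) and (3.10). □

**Proof of Theorem 2.** We hide a singularity of the same shape as that of $g_0$ at a random location. Choose $r>0$ such that $J=(z_*-2r,z_*)$ lies in $I$, $g_0\ge c$ on $J$, and $g_0(x)\ge cx^{-1/2}$ for $0<x<r$. Put $b=n^{-1/2}$. For $z_*-r<\zeta<z_*$ and $0<\varepsilon\le1$, define

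$$\psi_\zeta(y)=\omega_b(\zeta-y)\,\mathbf 1[\zeta-y<r]-\kappa\mathbf 1_J(y),\qquad g_\zeta=g_0+\varepsilon n^{-1/2}\psi_\zeta .$$

Here $\kappa\le C$ is chosen so that $\psi_\zeta$ integrates to zero. For large $n$, $g_\zeta$ is a density. The corresponding $h_\zeta$ differs from $h_0$ by $O(n^{-1/4})$ in total variation, so it lies in $\mathcal H_n$.

Let $P_0$ be the law of the data under $g_0$. Let $\bar P$ be the mixture of their laws under $g_\zeta$, with $\zeta$ uniform. For an independent copy $\zeta'$ of $\zeta$, inequality (3.6) gives

$$\int\Big(\frac{d\bar P}{dP_0}\Big)^2dP_0=E\Big(1+\frac{\varepsilon^2}{n}\int_J\frac{\psi_\zeta\psi_{\zeta'}}{g_0}\,dy\Big)^n\le E\Big(e+\frac1{|\zeta-\zeta'|}\Big)^{C\varepsilon^2}.$$

Fix $\varepsilon$ such that the right-hand side is at most $2$. Then $P_0$ and $\bar P$ have total variation distance at most $1/2$.

For $0\le d\le r/2$,

$$g_0*\psi_\zeta(\zeta-d)\ge c\int_0^{r/2}\frac{dx}{x+d+b}-\kappa\ge c\log\frac1{d+b}-C .$$

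Also $|\psi_\zeta*\psi_\zeta|\le\int\psi_\zeta^2\,dy\le C\log n$. Take a small constant $u_0$, and let $u\le u_0$ and $n$ be large. On the interval of $\lambda$-measure $u$ that ends at $\zeta$, we obtain

$$\sqrt n\,(p_\zeta-p_0)\ge c\ell_n(u)-C\ge c\ell_n(u)/2 .$$

By (3.3), there is a constant $c_2>0$ such that $N(p_\zeta-p_0)\ge D:=c_2N(\ell_n)/\sqrt n$ for all $\zeta$. Under $h_0$ the distance is zero. Since

$$P_0(T>D/2)+\bar P(T\le D/2)\ge1/2,$$

the maximal risk is at least $D/8$. □

**Proof of Proposition 1.** Put $\tau=(4C_0)^{-1/2}$, and take norms of $\Gamma$ with respect to $\lambda\otimes\lambda$. By (2.2),

$$\iint e^{2\tau^2|\Gamma|}\,d\lambda\,d\lambda\le C,\qquad \|\Gamma\|_4^4\le\|\Gamma\|_1^{1/2}\|\Gamma\|_7^{7/2}\le C\|\Gamma\|_1^{1/2}\le C. \tag{3.11}$$

*Smoothing.* Let $S$ have density proportional to $(\sin x/x)^L$. The integral of this function is at least $L^{-1/2}$, as is seen by restricting it to $|x|\le L^{-1/2}$. Hence

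$$E(|S|-e)_+\le2\sqrt L\int_e^\infty(x-e)x^{-L}\,dx\le5e^{-L}.$$

Put $\eta=LS/\tau$. Its characteristic function $\chi$ is real and vanishes outside $[-\tau,\tau]$. By (3.1),

$$\eta^{**}(u)\le8L/\tau,\qquad u\ge e^{-L}.$$

For $s\ge0$ define $F_s(x)=E(|x+\eta|-s)_+$ and $\Phi(s)=\int F_s(\theta)\,d\lambda$. Apply (3.1) to $\theta+\eta$ on the product space. The triangle inequality then gives

$$\Big|\inf_{s\ge0}\{s+\Phi(s)/u\}-\theta^{**}(u)\Big|\le8L/\tau,\qquad u\ge e^{-L}. \tag{3.12}$$

From $|x|=\pi^{-1}\int(1-\cos tx)\,t^{-2}\,dt$ and $(|x|-s)_+=(|x+s|+|x-s|)/2-s$ we obtain

$$F_s(x)=F_s(0)+\frac1\pi\int_{-\tau}^{\tau}\chi(t)\cos(ts)\,\frac{1-\cos tx}{t^2}\,dt . \tag{3.13}$$

*The estimator.* Let

$$W_t(z)=e^{\mathrm ita(z)}\prod_{y\in\Pi}\big(1+\mathrm itv(z,y)\big),$$

$$\hat\Phi(s)=F_s(0)+\frac1\pi\int_{-\tau}^{\tau}\chi(t)\cos(ts)\int\frac{1-\operatorname{Re}W_t}{t^2}\,d\lambda\,dt .$$

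The integral converges because $1-\operatorname{Re}W_t=O(t^2)$ uniformly in $z$. Set

$$T(u)=\inf_{s\ge0}\{s+\hat\Phi(s)/u\},\qquad \Delta=\sup_{s\ge0}|\hat\Phi(s)-\Phi(s)| .$$

Since $\hat\Phi$ is bounded, $T$ is continuous. In view of (3.12), it remains to bound $E\Delta$.

For bounded complex $f$ we have $E\prod_{y\in\Pi}(1+f(y))=\exp\int f\,d\mu$. With $Z_t=e^{-\mathrm it\theta}W_t$, this gives

$$E\,Z_t(z)\overline{Z_{t'}(z')}=e^{tt'\Gamma(z,z')}. \tag{3.14}$$

Write $Z_t=1+\mathrm it\xi+R_t$, where

$$\xi(z)=\sum_{y\in\Pi}v(z,y)-\int v(z,y)\,\mu(dy).$$

Then $\mathrm i\xi$ is the derivative of $Z_t$ at $t=0$. We may differentiate (3.14) under the expectation, since the number of points of $\Pi$ has all exponential moments. Doing so at $t=0$ and at $t'=0$ yields

$$E\,\xi(z)\xi(z')=\Gamma,\qquad E\,R_t(z)\overline{R_t(z')}=e^{t^2\Gamma}-1-t^2\Gamma, \tag{3.15}$$

with $\Gamma=\Gamma(z,z')$. Moreover,

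$$1-\operatorname{Re}W_t=1-\cos t\theta+t\xi\sin t\theta-\operatorname{Re}(e^{\mathrm it\theta}R_t).$$

Together with (3.13), this shows that

$$\Delta\le\sup_{s\ge0}\Big|\int F_s'(\theta)\,\xi\,d\lambda\Big|+\frac1\pi\int_{-\tau}^\tau\Big|\int e^{\mathrm it\theta}R_t\,d\lambda\Big|\frac{dt}{t^2}. \tag{3.16}$$

*The remainder.* For $|t|\le\tau$, relations (3.15) and (3.11) give

$$E\Big|\int e^{\mathrm it\theta}R_t\,d\lambda\Big|^2\le t^4\iint\Gamma^2e^{\tau^2|\Gamma|}\,d\lambda\,d\lambda\le Ct^4\|\Gamma\|_4^2 .$$

The second term in (3.16) therefore has expectation at most $C\|\Gamma\|_4$.

*The linear term.* Order the points of $I$ by decreasing value of $\theta$, breaking ties by position. Let $B_x$ be the initial segment of $\lambda$-measure $x$. Up to null sets, each set $\{\theta>y\}$ is some $B_x$, and each set $\{\theta<y\}$ is the complement of one. Since

$$F_s'(x)=P(x+\eta>s)-P(x+\eta<-s),$$

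the first term in (3.16) is at most $3\sup_x|\int_{B_x}\xi\,d\lambda|$. For any measurable set $B$, Hölder's inequality gives

$$E\Big(\int_B\xi\,d\lambda\Big)^2\le\lambda(B)^{3/2}\|\Gamma\|_4 .$$

Expand $x$ in base two, and bound the largest increment at each level by the square root of the sum of squared increments. Since $\int_{B_x}\xi\,d\lambda$ is continuous in $x$, this gives

$$E\sup_x\Big|\int_{B_x}\xi\,d\lambda\Big|\le\sum_{j\ge0}\big(2^j\,2^{-3j/2}\|\Gamma\|_4\big)^{1/2}\le C\|\Gamma\|_4^{1/2}.$$

By (3.11), we conclude that $E\Delta\le C\|\Gamma\|_1^{1/16}$. □

**Proof of Theorem 3.** We may assume that $n$ is large, since for bounded $n$ the estimator $0$ suffices. Put $K=(p-q)^{**}$ and

$$d(\phi,\psi)=\sup_{0<u\le1}|\phi(u)-\psi(u)|/\ell_n(u).$$

The main task is to construct an estimator $\hat K$ with

$$E\,d(\hat K,K)\le C/\sqrt n . \tag{3.17}$$

*An affine substitute for $p$.* Let $m=\lfloor n/3\rfloor$ and $b=m^{-2/3}$. In this proof the quantities in (2.1) are computed from $Y_1,\dots,Y_m$. Call a dyadic $L$ *admissible* if $L\le(\log m)/96$. For admissible $L$, put $\delta=b_0e^{-32L}$. Then $b\le\delta\le b_0$. Define

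$$w_L=\hat g_b-\hat g_\delta,\qquad p_L=2\hat p_\delta-\hat p_b+2\,w_L*g .$$

Given $Y_1,\dots,Y_m$, the function $p_L$ is a known affine transform of $g$. By (2.1),

$$p_L=p*k_b+2A_\delta+2U_\delta-U_b .$$

Thus $p_L$ combines the bias of the small bandwidth with the linear error of the large one.

Lemma 1(i) gives $\|p*k_b-p\|_1\le Cb$. Hence, for $u\ge e^{-L}$,

$$(p*k_b-p)^{**}(u)\le Cbe^L\le C/\sqrt m .$$

Since $\Lambda(\delta)\le CL$, Lemma 2 and (3.4) provide a random variable $R$ with $ER\le3$ such that, for all admissible $L$,

$$(p_L-p)^{**}(u)\le CL(1+R)/\sqrt m,\qquad u\ge e^{-L}. \tag{3.18}$$

*Bounds for $w_L$.* Let $\Omega$ be the event that, for each integer $1\le j\le z_1/b+1$, at most $2Vm\sqrt{b/j}$ of the variables $Y_1,\dots,Y_m$ fall into $[(j-1)b,jb)$. This interval has probability at most $V\sqrt{b/j}$. Chernoff's bound gives

$$P(\Omega^c)\le Cm\exp(-cm^{1/3}).$$

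On $\Omega$, for $\beta\ge b$ and $0\le x\le z_1$,

$$\hat g_\beta(x)\le\frac C\beta\int_{(x-2\beta)_+}^{x+\beta}\frac{dy}{\sqrt y}\le C\omega_\beta(x)\le C\omega_b(x).$$

In particular,

$$|w_L|\le C\omega_b\quad\text{on }(-\infty,z_1]\text{ whenever }\Omega\text{ occurs}. \tag{3.19}$$

The variance of $\hat g_\beta(x)$ is at most $C\,g*k_\beta(x)/(m\beta)$. Together with Lemma 1(ii), this gives

$$E\int_0^{z_1}|w_L(x)|\,dx\le C\big(\sqrt\delta+(mb)^{-1/2}\big)\le Ce^{-16L}. \tag{3.20}$$

*Application of Proposition 1.* Suppose for the moment that the sample is infinite. Let $M$ be an independent Poisson variable with mean $m$. Then $Y_{m+1},\dots,Y_{m+M}$ form a Poisson process with intensity $mg$. Conditionally on $Y_1,\dots,Y_m$, apply Proposition 1 with

$$a=\sqrt m\,(2\hat p_\delta-\hat p_b-q),\qquad v(z,y)=2m^{-1/2}w_L(z-y).$$

Then $\theta=\sqrt m\,(p_L-q)$ and

$$\Gamma(z,z')=4\int w_L(z-y)\,w_L(z'-y)\,g(y)\,dy .$$

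By (3.19) and Lemma 1(iii), condition (2.2) holds on $\Omega$ with a constant $C_0$ that depends only on $V$, $I$ and $k$. Fubini's theorem gives $\|\Gamma\|_1\le C(\int_0^{z_1}|w_L|\,dx)^2$.

Denote the resulting quantities by $T_L$ and $\Delta_L$. By (3.20) and Jensen's inequality, $E\,\mathbf 1_\Omega\Delta_L\le Ce^{-2L}$. Therefore

$$E\,\mathbf 1_\Omega\sum_Le^L\Delta_L\le C. \tag{3.21}$$

On $\Omega$, inequality (3.18) gives

$$|T_L(u)-\sqrt m\,K(u)|\le CL(1+R)+e^L\Delta_L,\qquad u\ge e^{-L}. \tag{3.22}$$

If $\Omega$ occurs and some admissible $L$ is at least $\log(1/u)$, take the smallest such $L$ and put $\hat K(u)=T_L(u)/\sqrt m$. This $L$ is at most $4\ell_n(u)$. By (3.21) and (3.22), these cases contribute at most $C/\sqrt n$ to (3.17).

In all other cases put $\hat K(u)=(\hat p_{1/m}-q)^{**}(u)$. The error is then at most $\|\hat p_{1/m}-p\|_\infty$. This is always at most $Cm$, so the contribution of $\Omega^c$ is negligible. By Theorem 1(i), its expectation is at most $C(\log n)/\sqrt n$. If no admissible $L$ is at least $\log(1/u)$, then $\log(1/u)>(\log m)/192$, and so $\ell_n(u)\ge c\log n$. This proves (3.17) for the infinite sample.

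By Markov's inequality, $P(M\le2m)\ge1/2$. Conditioning $M$ on this event at most doubles the risk, and then at most $n$ observations are used. Averaging $\hat K$ over the conditional law of $M$ removes the randomization. It does not increase the risk, because $d(\cdot,K)$ is convex. Thus (3.17) holds for an estimator based on $Y_1,\dots,Y_n$.

*Passing to norms.* By Lemma 1(i), the restrictions to $I$ of the densities $p$ with $h\in\mathcal H$ have a finite $n^{-1/2}$-net in the sup-norm. Let $\tilde p_q$ minimize $d((\phi-q)^{**},\hat K)$ over $\phi$ in this net. Then

$$d\big((\tilde p_q-q)^{**},K\big)\le2\,d(\hat K,K)+n^{-1/2}=:Z/\sqrt n,$$

and $EZ\le C$. Since $\ell_n\le\ell_n^{**}$,

$$(\tilde p_q-q)^{**}\le\big((p-q)^*+Z\ell_n/\sqrt n\big)^{**}.$$

By (N), it follows that $N(\tilde p_q-q)\le N(p-q)+ZN(\ell_n)/\sqrt n$. The same argument applies with $p$ and $\tilde p_q$ interchanged. □

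**Proof of Corollary 2.** After rescaling, we may assume that $p$ vanishes beyond $1$. For $r\in\{1,1/2,1/4,\dots\}$ with $r\ge n^{-1/4}$, we estimate

$$D_r=\int_{r^2/4}^{r^2}|p-q|\,dz .$$

Outside these intervals $p$ has mass at most $C/\sqrt n$. There we estimate the integral of $|p-q|$ by that of $q$.

Independently for each $i$, keep $|X_i|$ with probability $1/2$, and otherwise replace it by a uniform variable on $(-1,0)$. Retain the $n_r$ values that fall into $(-r,r)$. Then $n_r$ is binomial with success probability

$$\alpha=\frac12\Big(r+\int_0^rh\,dx\Big)\in\big[r/2,\,(1+V)r/2\big].$$

Map a retained value $x$ to $x/r$ if it is positive, and to $1-x/r$ otherwise. Given $n_r$, the images are independent with density

$$h_r(x)=\frac r{2\alpha}\big(h(rx)\,\mathbf 1[0<x\le1]+\mathbf 1[1<x<2]\big).$$

This density has variation at most $2V+2$. By (3.5), the associated density of a sum of two squares is $p_r(z)=r^2p(r^2z)/(4\alpha^2)$ for $z\le1$. Hence

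$$D_r=\int_{1/4}^1\big|4\alpha^2p_r(z)-r^2q(r^2z)\big|\,dz .$$

Replacing $\alpha$ by $\hat\alpha=n_r/n$ changes this integral by at most $C|\hat\alpha^2-\alpha^2|$. Apply Theorem 3 conditionally on $n_r$, with reference function $r^2q(r^2z)/(4\hat\alpha^2)$. It estimates the modified integral with conditional risk at most

$$C\hat\alpha^2n_r^{-1/2}=C\hat\alpha^{3/2}n^{-1/2}.$$

For $n_r\le2$, the bound on the right is attained by using $0$ in place of $p_r$.

Both errors have expectation at most $Cr^{3/2}n^{-1/2}$. Sum over $r$, and average over the auxiliary randomization. □

**Proof of Theorem 4.** Put $\gamma=1/\nu$, so that $g_0(y)=\gamma y^{\gamma-1}h_0(y^\gamma)$. Then $g_0(y)\ge cy^{\gamma-1}$ near zero, and $g_0$ has variation at most $Cy^{\gamma-1}$ on $[y,\infty)$. Let

$$b=n^{-1/3},\qquad a=n^{-1/3-\varepsilon},\qquad H=\mathbf 1_{[0,b/2)}-\mathbf 1_{[b/2,b)},\qquad v=g_0*H .$$

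For $R\ge2$, the two properties of $g_0$ give

$$S:=\int_0^{Rb}|v|\,dz\ge cb^{1+\gamma},\qquad \int_{Rb}^\infty|v|\,dz\le CR^{\gamma-1}b^{1+\gamma}, \tag{3.23}$$

with constants independent of $R$.

Take an interval $J\subset I$ on which $g_0\ge c$. Place $M=\lfloor|J|/(2Rb)\rfloor$ disjoint intervals $[y_j,y_j+Rb)$ in it. For $t\in[-1,1]^M$, put

$$g_t=g_0+a\sum_jt_jH(\cdot-y_j).$$

For large $n$ this is a density. The corresponding $h_t$ lies in $\mathcal H$, because $h_t-h_0$ has variation $O(aM)=o(1)$.

The quadratic term in $p_t-p_0$ is $O(a^2)=o(ab^\gamma)$. For fixed $R$, relation (3.23) therefore gives, uniformly in $t$,

$$\Big|\frac1{2aSM}\int_I|p_t-p_0|\,dz-\frac1M\sum_j|t_j|\Big|\le CR^{\gamma-1}+o(1). \tag{3.24}$$

Fix an integer $D>1/(3\varepsilon)$. The absolute value is not a polynomial on $[-1,1]$. By the Hahn–Banach theorem, there are thus two probability measures on $[-1,1]$ whose first $D$ moments agree and whose first absolute moments differ. Let the $t_j$ be independent, all with the first law or all with the second.

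Choose $R$ large. By (3.24) and the law of large numbers, the two priors put $\|p_t-p_0\|_1$, with probability tending to one, into two intervals at distance at least

$$c\,ab^\gamma=c\,n^{-(1+\gamma)/3-\varepsilon}.$$

It remains to show that the total variation distance between the two mixture laws of the data tends to zero.

Condition on which interval $[y_j,y_j+b)$, if any, contains each observation. The law of this information does not depend on $t$. Given it, both mixtures are products over $j$. Relative to the conditional law under $g_0$, the $j$th factor has a density equal to the prior mean of

$$\prod_i(1+t_j\varphi_i),\qquad \varphi_i=aH(Y_i-y_j)/g_0(Y_i),$$

where the product runs over the $n_j$ observations in the $j$th interval. Under the conditional law for $g_0$, the $\varphi_i$ are independent, centered and bounded by $Ca$.

Expand the product. The terms are orthogonal, and those of degree at most $D$ are the same for both priors. So the squared $L_2$-distance between the two factors is at most

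$$4\sum_{l>D}\binom{n_j}{l}(Ca)^{2l}.$$

Since $E\binom{n_j}{l}\le(Cnb)^l/l!$ and $nba^2=n^{-2\varepsilon}$, this has expectation $O(n^{-2\varepsilon D})$. The total variation distance between products is at most the sum of the distances between their factors. Hence the mixtures have distance $O(Mn^{-\varepsilon D})=o(1)$. The testing argument at the end of the proof of Theorem 2 completes the proof. □

## References

[1] Arias-Castro, E., Candès, E. J., Helgason, H. and Zeitouni, O. (2008). Searching for a trail of evidence in a maze. *Ann. Statist.* **36**, 1726–1757.

[2] Bennett, C. and Sharpley, R. (1988). *Interpolation of Operators.* Academic Press, Boston.

[3] Butucea, C., Mougeot, M. and Tribouley, K. (2007). Functional approach for excess mass estimation in the density model. *Electron. J. Stat.* **1**, 449–472.

[4] Cai, T. T. and Low, M. G. (2011). Testing composite hypotheses, Hermite polynomials and optimal estimation of a nonsmooth functional. *Ann. Statist.* **39**, 1012–1041.

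[5] Frees, E. W. (1994). Estimating densities of functions of observations. *J. Amer. Statist. Assoc.* **89**, 517–525.

[6] Giné, E., Latała, R. and Zinn, J. (2000). Exponential and moment inequalities for U-statistics. In *High Dimensional Probability II*, 13–38. Birkhäuser, Boston.

[7] Giné, E. and Mason, D. M. (2007). On local U-statistic processes and the estimation of densities of functions of several sample variables. *Ann. Statist.* **35**, 1105–1145.

[8] Groeneboom, P. and Jongbloed, G. (1995). Isotonic estimation and rates of convergence in Wicksell's problem. *Ann. Statist.* **23**, 1518–1542.

[9] Han, Y., Jiao, J. and Mukherjee, R. (2020). On estimation of $L_r$-norms in Gaussian white noise models. *Probab. Theory Related Fields* **177**, 1243–1294.

[10] Han, Y., Jiao, J. and Weissman, T. (2018). Local moment matching: A unified methodology for symmetric functional estimation and distribution estimation under Wasserstein distance. In *Proceedings of the 31st Conference on Learning Theory.*

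[11] Junnila, J., Saksman, E. and Webb, C. (2020). Imaginary multiplicative chaos: Moments, regularity and connections to the Ising model. *Ann. Appl. Probab.* **30**, 2099–2164.

[12] Lepski, O., Nemirovski, A. and Spokoiny, V. (1999). On estimation of the $L_r$ norm of a regression function. *Probab. Theory Related Fields* **113**, 221–253.

[13] Schick, A. and Wefelmeyer, W. (2007). Root-n consistent density estimators of convolutions in weighted $L_1$-norms. *J. Statist. Plann. Inference* **137**, 1765–1774.

[14] Schick, A. and Wefelmeyer, W. (2009a). Non-standard behavior of density estimators for sums of squared observations. *Statist. Decisions* **27**, 55–73.

[15] Schick, A. and Wefelmeyer, W. (2009b). Convergence rates of density estimators for sums of powers of observations. *Metrika* **69**, 249–264.
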